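# The price of chance-constrained barrier certificates: a sharp square-root law for affine systems with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic barrier functions can be designed from data through a chance-constrained inner approximation, in which the barrier inequality must hold at all safe states for all noise values in one set of high probability. We quantify what this approximation loses when the barrier may be any Borel function. The safety level that it certifies is determined by the largest $T$ for which some such set keeps the system safe for $T$ steps. For affine dynamics, a convex safe set and Gaussian noise, we prove the following law. Multiply the noise by $\sqrt T$, and let $p$ be the probability that some trajectory from the initial set then leaves the safe set within $T$ steps. Then the original noise has a set of probability at least $1-Tp$ that keeps the system safe for $T$ steps. The law holds in every dimension, and neither $\sqrt T$ nor $T$ can be lowered. It rests on a new inequality for product sets inside convex sets, which has the Gaussian correlation inequality as a corollary. For general symmetric noise the optimal amplification is $T$ instead of $\sqrt T$. For non-linear contractions, no dimension-free amplification suffices.

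## 1 Introduction

Stochastic Barrier Functions (SBFs) bound the probability that a noisy system leaves a safe set [9]. Their defining inequality contains an expectation, which cannot be evaluated if the noise distribution is unknown. Mathiesen, Romao, Calvert, Laurenti and Abate [12], [13] replace this expectation by a tightened chance constraint, to which the scenario approach [3] applies. They prove that the replacement is sound, but do not bound its conservatism. This raises the question studied here: *how safe must a system be for the chance-constrained program to be able to certify it?*

The program must select a single set of noise values and then withstand every sequence drawn from that set. The same structure appears in robust design over a high-probability set [11] and in the sampled robust barriers of [20], whose conservatism is noted there. Worst-case and stochastic deviation bounds are compared in [10]. As in [14], we measure conservatism by the factor by which the noise must be amplified.

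For a scalar random walk the factor is easy to guess: over $T$ steps, worst-case noise accumulates like $T$ and random noise like $\sqrt T$. The difficulty is to choose the noise set in high dimension. A confidence ellipsoid has a radius that grows like the square root of the dimension. A union bound depends on the number of facets of the safe set. The subgaussian comparison theorem [19] is dimension-free, but concerns expectations and has an unspecified constant. We show that, for the right noise set, the dimension and the shape of a convex safe set cost nothing.

Our proof uses the concavity, in the covariance matrix, of the Legendre transform of a smoothed Gaussian log-distribution function. The closest result that we know is due to Chen, Ho and Issa [4, Proposition 5.5], who prove that the free energy of a Gaussian system with a transitive symmetry is concave on invariant covariances. Our statement concerns probabilities and needs no symmetry. It propagates a matrix curvature condition through Gaussian smoothing, in the spirit of the matrix-valued Prékopa theorem [5], [16]. We prove it with the null-eigenvector argument of Hamilton's maximum principle [7].

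The contributions are as follows.

- We compute the safety level certified by the chance-constrained program, for continuous dynamics and arbitrary noise (Proposition 2).
- We prove that a convex set of positive Gaussian measure contains a scaled product of convex sets, with no loss of measure in the geometric mean (Theorem 1). Royen's Gaussian correlation inequality [17] follows in a few lines.
- We deduce the square-root law for affine dynamics, convex safe sets and Gaussian noise (Theorem 2). We give versions for unknown noise dominated by a Gaussian in convex order, and for stable linear systems started at the origin.
- We show that both constants are optimal, and that the law fails for Laplace noise and for non-linear dynamics.

Section 2 states the problem and Section 3 collects Gaussian facts. Section 4 evaluates the program. Section 5 proves the product-set inequality, and Section 6 applies it. Section 7 contains the examples.

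## 2 Problem formulation

### 2.1 Notation

We write $\mu$ for the standard Gaussian measure in the dimension at hand, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The Euclidean and Frobenius norms are both denoted by $|\cdot|$, and $\mathbb B$ is the closed unit ball. A set $S$ is symmetric if $S=-S$. We put $t_+=\max\{t,0\}$.

### 2.2 Problem formulation

Consider the system
$$x(k)=f(x(k-1))+\eta_k,\qquad x(0)\in X_0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$ is continuous and the $\eta_k$ are independent copies of a random vector $\eta$. The safe set $X_s$ is closed and $\emptyset\ne X_0\subseteq X_s$. Let $\zeta(X_s,K)$ be the infimum over $X_0$ of the probability of remaining in $X_s$ for $K$ steps.

Fix $\epsilon\in(0,1)$ and $M\ge1$, and put $\xi=M\epsilon/(1-\epsilon)$. With the noise set made explicit, the program of [13] is
$$
\begin{aligned}
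J_\epsilon=\inf\ &\gamma+cK\\
\text{s.t. }&\gamma,c\ge0,\quad 0\le B\le M,\\
&B\le\gamma\text{ on }X_0,\quad B\ge1\text{ outside }X_s,\\
&B(f(x)+w)+\xi\le B(x)+c\quad\forall x\in X_s,\ w\in W,\\
&\mathbb P\{\eta\notin W\}\le\epsilon,
\end{aligned}\tag{CCBP}
$$
where the function $B$ and the set $W$ are Borel. It is shown in [13] that $\zeta(X_s,K)\ge1-J_\epsilon$.

**Definition 1 (Safe noise sets).** Let $S_T\subseteq(\mathbb R^n)^T$ be the closed set of noise sequences for which $x(1),\dots,x(T)\in X_s$ for every $x(0)\in X_0$. A Borel set $W$ is *$T$-safe* if $W\times\dots\times W\subseteq S_T$. Every Borel set is $0$-safe.

**Definition 2 (Amplified risk).** For $\kappa>0$, let
$$p_T(\kappa)=\mathbb P\{(\kappa\eta_1,\dots,\kappa\eta_T)\notin S_T\}.$$

For a single initial state, $p_T(\kappa)$ equals $1-\zeta(X_s,T)$ for the system driven by $\kappa\eta$. If $f$ is affine, $X_s$ is convex and $X_0$ is a polytope, it is at most that quantity times the number of vertices of $X_0$.

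**Problem 1.** For a given class of systems, find the smallest $\kappa$ for which there is always a $T$-safe set $W$ with $\mathbb P\{\eta\notin W\}\le C_T\,p_T(\kappa)$, where $C_T$ depends only on $T$.

*Approach.* For affine $f$ and convex $X_s$, the set $S_T$ is convex, so Problem 1 asks for a large product set inside a convex set. For a polyhedron, this amounts to dividing the offset of each facet among the time steps. We show that the best division is good enough by passing to Lagrange multipliers, where the claim becomes concavity in the covariance.

## 3 Preliminaries

We use three classical results.

**Proposition 1.**

(a) *(Log-concavity [15].)* For convex sets $V_1,V_2$, we have $\mu((V_1+V_2)/2)^2\ge\mu(V_1)\mu(V_2)$.

(b) *(Isoperimetry [1].)* If $V$ is closed and $\mu(V)\ge\Phi(s)$, then $\mu(V+r\mathbb B)\ge\Phi(s+r)$ for $r\ge0$.

(c) *(Brascamp–Lieb [2].)* Under a probability density $e^{-\varphi}$, with $\varphi$ smooth and $\nabla^2\varphi\succ0$, every bounded smooth $h$ satisfies $\operatorname{Var}h\le\mathbb E[\nabla h^\top(\nabla^2\varphi)^{-1}\nabla h]$.

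Two elementary facts will also be needed. For $s>0$ and $r\ge0$, comparing densities gives
$$\bar\Phi(s+r)\le e^{-sr}\bar\Phi(s). \tag{2}$$
If $V$ is closed and convex and $\mu(V)\ge\Phi(s)$, then every closed half-space containing $V$ contains $s\mathbb B$. Hence
$$s\mathbb B\subseteq V,\qquad V+r\mathbb B\subseteq(1+r/s)V. \tag{3}$$

## 4 The value of Problem (CCBP)

Let $T_\epsilon\in\{0,1,\dots,\infty\}$ be the supremum of those $T$ for which some $T$-safe set $W$ has $\mathbb P\{\eta\notin W\}\le\epsilon$. The certified safety level depends on the system only through this number.

**Proposition 2.** With the convention $K/\infty=0$,
$$\min\{1,J_\epsilon\}=\min\Big\{1,\ K\xi+\frac K{T_\epsilon+1}\Big\}.$$

*Proof.* Let $W$ be $T$-safe with $\mathbb P\{\eta\notin W\}\le\epsilon$. Let $\tau(x)$ be the least number of steps in which noise values from $W$ can drive $x$ out of $X_s$. Thus $\tau=0$ outside $X_s$, and $\tau=\infty$ if no exit is possible. The sets $\{\tau\le k\}$ are open, and $\tau\ge T+1$ on $X_0$. Also, $\tau(x)\le1+\tau(f(x)+w)$ for $w\in W$. Therefore
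$$B=\Big(1-\frac\tau{T+1}\Big)_+,\qquad\gamma=0,\qquad c=\xi+\frac1{T+1}$$
is feasible. This proves one inequality.

Conversely, take a feasible point with $\gamma+cK<1$ and put $\delta=c-\xi$. If $\delta<0$, a trajectory from $X_0$ driven by $W$ keeps $B<1$. It then stays in $X_s$ while $B$ tends to $-\infty$, which is impossible. So $\delta\ge0$, which settles the case $T_\epsilon=\infty$.

If $T_\epsilon<\infty$, some such trajectory exits within $T_\epsilon+1$ steps, so $\gamma+\delta(T_\epsilon+1)\ge1$. Since $\gamma+\delta K<1$, we have $K<T_\epsilon+1$. It follows that
$$\gamma+\delta K\ge\frac K{T_\epsilon+1}\big(\gamma+\delta(T_\epsilon+1)\big)\ge\frac K{T_\epsilon+1}.\qquad\square$$

## 5 Product sets inside convex sets

The purpose of this section is to prove the following inequality.

**Theorem 1.** Let $S\subseteq\mathbb R^{n_1}\times\dots\times\mathbb R^{n_T}$ be closed and convex with $\mu(S)>0$. Let $\theta_k>0$ satisfy $\sum_k\theta_k^2=1$. Then there are closed convex sets $V_k\subseteq\mathbb R^{n_k}$ such that
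$$\theta_1V_1\times\dots\times\theta_TV_T\subseteq S,\qquad\prod_{k=1}^T\mu(V_k)^{\theta_k^2}\ge\mu(S).$$
If $S$ is symmetric, the $V_k$ can be chosen symmetric.

### 5.1 Concavity in the covariance

We first smooth the indicator of an orthant. Let $\sigma(t)=1/(1+e^{-t})$ and $F(b)=\prod_{i=1}^m\sigma(b_i)$ for $b\in\mathbb R^m$. For $\Gamma\succeq0$ and $X\sim\mathcal N(0,\Gamma)$, define
$$U(b,\Gamma)=\log\mathbb E\,F(b+X).$$
This function is smooth for $\Gamma\succ0$. It and all its $b$-derivatives are continuous on $\Gamma\succeq0$. Put
$$a=\nabla_bU\in(0,1)^m,\qquad L=-\nabla_b^2U,\qquad d_i=a_i(1-a_i),\qquad D=\operatorname{diag}(d_i).$$
The next lemma controls these quantities uniformly in $b$. Its proof is in Appendix A.1.

**Lemma 1.** For each $r>0$ there is $C=C(m,r)$ such that, for all $b$ and all $0\preceq\Gamma\preceq rI$:

(i) every $b$-derivative of $U$ of order 2, 3 or 4 that involves $b_i$ has absolute value at most $Cd_i$;

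(ii) $L\succ0$ and $|L^{-1}D|\le C$.

Since $\log F$ is Lipschitz,
$$U(b,\Gamma)=\sum_i\min\{b_i,0\}+O(1), \tag{4}$$
uniformly in $b$ and in bounded $\Gamma$. For $a\in(0,1)^m$, the minimum
$$G(a,\Gamma)=\min_b\,\{a^\top b-U(b,\Gamma)\}$$
is therefore attained at a unique point. This point solves $\nabla_bU=a$ and depends continuously on $(a,\Gamma)$. We may thus use $(a,\Gamma)$ as coordinates, and then $\nabla_a^2G=-L^{-1}$.

**Lemma 2.** For every $a\in(0,1)^m$, the function $\Gamma\mapsto G(a,\Gamma)$ is concave on the positive semidefinite cone.

*Proof.* Let $\Delta$ be a symmetric matrix with $|\Delta|=1$. A dot denotes differentiation in $\Gamma\succ0$ along $\Delta$, with $a$ fixed. Fix $\Gamma_0\succ0$ and put
$$q(a,t,\Delta)=\ddot G(a,t\Gamma_0),\qquad0<t\le1.$$
By continuity of $G$, it suffices to prove $q\le0$. Below, $C$ denotes constants that depend only on $m$ and $\Gamma_0$.

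*Step 1: an equation for $q$.* By the heat equation, the derivative of $U$ along $\Delta$ at fixed $b$ is
$$R=\tfrac12\operatorname{tr}(\Delta\nabla_b^2U)+\tfrac12\nabla_bU^\top\Delta\nabla_bU.$$
The envelope theorem gives
$$\dot G=-R=\tfrac12\operatorname{tr}(\Delta L)-\tfrac12a^\top\Delta a. \tag{5}$$
Thus $\nabla_\Gamma G=\frac12(L-aa^\top)$. In particular, the Hessian of $G$ in $\Gamma$ is the self-adjoint operator $\Delta\mapsto\frac12\dot L$.

Differentiating $L=(-\nabla_a^2G)^{-1}$ twice gives
$$\dot L=L(\nabla_a^2\dot G)L,\qquad\ddot L=L(\nabla_a^2\ddot G)L+2\dot LL^{-1}\dot L. \tag{6}$$
Derivatives in $\Gamma$ commute, so $\partial_tq=\frac12\operatorname{tr}(\Gamma_0\ddot L)$. Hence
$$\partial_tq=\tfrac12\operatorname{tr}\big(L\Gamma_0L\,\nabla_a^2q\big)+\operatorname{tr}\big(\Gamma_0\dot LL^{-1}\dot L\big). \tag{7}$$

*Step 2: the initial value.* By (5) and (6), $q=\frac12\operatorname{tr}(\Delta\dot L)$ is expressed through $L$ and its $a$-derivatives. It therefore extends continuously to $t=0$. There $L=D$, and (5) gives $\nabla_a^2\dot G=-\operatorname{diag}(\Delta_{ii})-\Delta$. Consequently
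$$q(a,0,\Delta)=-\tfrac12\sum_i\Delta_{ii}^2d_i^2-\tfrac12\sum_{i,j}\Delta_{ij}^2d_id_j\le0.$$

*Step 3: uniform bounds.* Differentiating $\nabla_bU=a$ and $L=-\nabla_b^2U$ yields
$$\dot b=L^{-1}\nabla_bR,\qquad\dot L=-\nabla_b^2R+\sum_j\dot b_j\,\partial_{b_j}L.$$
By Lemma 1(i), the $i$-th entry of $\nabla_bR$ and the $i$-th rows of $\nabla_b^2R$ and $\partial_{b_j}L$ are bounded by $Cd_i$. By Lemma 1(ii), $\dot b=(L^{-1}D)D^{-1}\nabla_bR$ is bounded. Hence $D^{-1}\dot L$ is bounded, and
$$|q|\le C,\qquad|L^{-1}\dot L|\le C. \tag{8}$$

Let $\rho(a)=-\sum_i\log d_i$. This function exceeds $1$ and tends to infinity at the boundary of $(0,1)^m$. Its Hessian is diagonal, with entries at most $d_i^{-2}$. Since $(L\Gamma_0L)_{ii}\le Cd_i^2$,
$$\operatorname{tr}(L\Gamma_0L\,\nabla_a^2\rho)\le C. \tag{9}$$

*Step 4: the maximum principle.* For $\delta,\omega>0$, put $\Psi=q-\delta e^{\omega t}\rho$. The set of $(a,t,\Delta)$ with $t\in[0,1]$ and $\Psi\ge0$ is compact by (8). By Step 2, it has no point with $t=0$.

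Suppose that this set is non-empty, and choose a point in it with the smallest $t$. At that time $\Psi\le0$ everywhere. So, at the chosen point,
$$q=\delta e^{\omega t}\rho>0,\qquad\partial_tq\ge\omega q,\qquad\nabla_a^2q\preceq\delta e^{\omega t}\nabla_a^2\rho.$$
By (9), the first term on the right of (7) is at most $Cq$.

Moreover, $\Delta$ maximises the Hessian form of $G$ on the unit sphere. It is therefore an eigenvector, that is, $\dot L=2q\Delta$. The second term in (7) is then $2q\operatorname{tr}(\Gamma_0\Delta L^{-1}\dot L)$, which is at most $Cq$ by (8).

Hence $\omega\le2C$. For $\omega>2C$ this is a contradiction, so $\Psi<0$ throughout. Letting $\delta\to0$ gives $q\le0$. $\square$

### 5.2 Division of the offsets

**Lemma 3.** Let $\Gamma=\sum_k\lambda_k\Gamma_k$, where $\Gamma_k\succeq0$, $\lambda_k>0$ and $\sum_k\lambda_k=1$. For every $b\in\mathbb R^m$ there are $b^1,\dots,b^T\in\mathbb R^m$ with
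$$\sum_k\lambda_kb^k=b,\qquad\sum_k\lambda_kU(b^k,\Gamma_k)\ge U(b,\Gamma).$$

*Proof.* Maximise $\sum_k\lambda_kU(b^k,\Gamma_k)$ subject to $\sum_k\lambda_kb^k=b$. Under this constraint, a large positive coordinate forces a large negative one. By (4), a maximiser therefore exists. At the maximiser, all gradients $\nabla_bU(b^k,\Gamma_k)$ equal a common vector $a$. Lemma 2 gives
$$\sum_k\lambda_kU(b^k,\Gamma_k)=a^\top b-\sum_k\lambda_kG(a,\Gamma_k)\ge a^\top b-G(a,\Gamma)\ge U(b,\Gamma).\qquad\square$$

*Proof of Theorem 1.* The case in which $S$ is the whole space is trivial. Suppose first that $S=\{z:\sum_kH_kz_k\le h\}$, where $H=[H_1\ \cdots\ H_T]$ has no zero row. Let $Z=(Z_1,\dots,Z_T)$ be standard Gaussian.

For $\beta\ge1$, apply Lemma 3 with
$$\lambda_k=\theta_k^2,\qquad\Gamma_k=\beta^2H_kH_k^\top/\theta_k^2,\qquad b=\beta h.$$
Dividing the resulting vectors by $\beta$, we obtain $h^k_\beta$ with $\sum_k\theta_k^2h_\beta^k=h$ and
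$$\prod_k\Big(\mathbb E\,F\big(\beta(h_\beta^k-H_kZ_k/\theta_k)\big)\Big)^{\theta_k^2}\ge\mathbb E\,F\big(\beta(h-HZ)\big). \tag{10}$$

As $\beta\to\infty$, the right side tends to $\mu(S)>0$. Each expectation on the left is at most one, so each stays bounded away from zero. The coordinates of $h_\beta^k$ are thus bounded below, and the sum constraint bounds them above. Pass to a subsequence with $h_\beta^k\to h^k$, and set
$$V_k=\{v:H_kv/\theta_k\le h^k\}.$$
The $k$-th integrand in (10) tends to zero when $Z_k\notin V_k$. Hence $\prod_k\mu(V_k)^{\theta_k^2}\ge\mu(S)$. For $v_k\in V_k$, we also have $\sum_kH_k\theta_kv_k\le\sum_k\theta_k^2h^k=h$, as required.

A general $S$ is the intersection of a decreasing sequence of polyhedra $S^j$. Let $V_k^j$ be the corresponding sets. Their measures are bounded below, so they all meet a fixed ball. Along a subsequence, they therefore converge in the Painlevé–Kuratowski sense to closed convex sets $V_k$ [8, Theorem 4.18].

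Every point of $V_k$ is a limit of points of $V_k^j$. Thus $\prod_k\theta_kV_k$ lies in every $S^j$, and hence in $S$. Every point that belongs to infinitely many $V_k^j$ belongs to $V_k$. Fatou's lemma then gives $\mu(V_k)\ge\limsup_j\mu(V_k^j)$, which proves the inequality.

Finally, if $S$ is symmetric, replace $V_k$ by the closure of $(V_k-V_k)/2$. Convexity of $S$ preserves the inclusion. By Proposition 1(a), the measures do not decrease. $\square$

A special case with two factors already gives Royen's theorem, which we use in the next section.

**Corollary 1 (Gaussian correlation inequality [17]).** Symmetric closed convex sets $C_1,C_2\subseteq\mathbb R^n$ satisfy $\mu(C_1\cap C_2)\ge\mu(C_1)\mu(C_2)$.

*Proof.* We may assume that the right side is positive. It equals $\mu(S)$ for
$$S=\{(z_1,z_2):z_1+z_2\in\sqrt2\,C_1,\ z_1-z_2\in\sqrt2\,C_2\}.$$
Take symmetric $V_1,V_2$ from Theorem 1 with $\theta_1=\theta_2=1/\sqrt2$. Since $V_2=-V_2$, we have $(V_1+V_2)/2\subseteq C_1\cap C_2$. Proposition 1(a) concludes the proof. $\square$

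## 6 The square-root law

### 6.1 Gaussian noise

We can now answer Problem 1 for affine Gaussian systems.

**Theorem 2.** Let $f$ be affine, $X_s$ convex and $\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $T\ge1$ and $p=p_T(\sqrt T)<1$. Then there is a closed convex $T$-safe set $W$ with
$$\mathbb P\{\eta\notin W\}\le Tp.$$
Consequently, for every $\epsilon\in(0,1)$ with $\epsilon\ge Tp$,
$$J_\epsilon\le\frac{KM\epsilon}{1-\epsilon}+\frac K{T+1}.$$
If $f$ is linear and $X_0,X_s$ are symmetric, $Tp$ can be replaced by $1-(1-p)^T$.

*Proof.* The set
$$S=\{z:\sqrt T\,(\Sigma^{1/2}z_1,\dots,\Sigma^{1/2}z_T)\in S_T\}$$
is closed and convex, and $\mu(S)=1-p$. Apply Theorem 1 with $\theta_k=1/\sqrt T$, and put $W=\Sigma^{1/2}\bigcap_kV_k$. The inclusion in Theorem 1 shows that $W$ is $T$-safe.

The geometric mean of the numbers $\mu(V_k)$ is at least $1-p$, and hence so is their arithmetic mean. A union bound gives $\mathbb P\{\eta\notin W\}\le Tp$. In the symmetric case, Corollary 1 gives
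$$\mathbb P\{\eta\in W\}\ge\prod_k\mu(V_k)\ge(1-p)^T.$$
The bound on $J_\epsilon$ follows from the barrier constructed in the proof of Proposition 2. $\square$

**Remark 1.** To certify $\zeta(X_s,K)\ge1-\delta$ for $\delta\in(0,1)$, take $M=1$, $\epsilon=\delta/(3K)$ and $T=\lceil2K/\delta\rceil$. It then suffices that $p_T(\sqrt T)\le\epsilon/T$. By Proposition 2, $T_\epsilon+1\ge K/\delta$ is necessary. The relevant horizon is therefore of order $K/\delta$ rather than $K$.

### 6.2 Unknown noise

Say that $\eta$ is *dominated in convex order* by $Y$ if $\mathbb E\,\varphi(\eta)\le\mathbb E\,\varphi(Y)$ for every convex $\varphi$. Every centred subgaussian vector is dominated by a Gaussian whose scale is a universal multiple of its subgaussian parameter [19]. A slightly larger amplification gives one noise set for all dominated distributions.

**Corollary 2.** Let $f$ be affine, $X_s$ convex, $\Sigma\succ0$, $s>0$, $\epsilon=\bar\Phi(s)$ and $\kappa=1+s^{-2}$. Suppose that $p_T(\kappa\sqrt T)\le\epsilon/T$ for the noise $\mathcal N(0,\Sigma)$. Then there is one $T$-safe set $W$ such that $\mathbb P\{\eta\notin W\}\le\epsilon$ for every $\eta$ dominated in convex order by $\mathcal N(0,\Sigma)$.

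*Proof.* Theorem 2, applied with covariance $\kappa^2\Sigma$, gives a $T$-safe set $W=\kappa\Sigma^{1/2}V$, where $V$ is closed and convex and $\mu(V)\ge\Phi(s)$. By (3), $V+\mathbb B/s\subseteq\kappa V$. The distance to $V$ is a convex function. Markov's inequality, domination, Proposition 1(b) and (2) now give
$$\mathbb P\{\eta\notin W\}\le s\,\mathbb E\operatorname{dist}(\Sigma^{-1/2}\eta,V)\le s\int_0^\infty\bar\Phi(s+r)\,dr\le\epsilon.\qquad\square$$

Without a Gaussian reference, an amplification by $T$ is still enough for symmetric noise.

**Proposition 3.** Let $f$ be affine and $X_s$ convex, and let $\eta$ and $-\eta$ have the same law. Then some $T$-safe set $W$ satisfies $\mathbb P\{\eta\notin W\}\le2T\,p_T(T)$.

*Proof.* Let $\iota_k(w)$ be the sequence with $Tw$ in position $k$ and zeros elsewhere. Put $W=\{w:\iota_k(w)\in S_T\text{ for all }k\}$. This set is $T$-safe, because $(w_1,\dots,w_T)$ is the average of the $\iota_k(w_k)$.

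The sequence $\iota_k(\eta_k)$ is the midpoint of $T(\eta_1,\dots,\eta_T)$ and its copy with all entries but the $k$-th negated. It therefore lies outside $S_T$ with probability at most $2p_T(T)$. Sum over $k$. $\square$

### 6.3 Stable systems

For stable dynamics, unequal weights $\theta_k$ remove the dependence on $T$. The matrix $P$ below is the one used in classical outer ellipsoidal approximations of reachable sets [6]. Here it serves as a Gaussian covariance.

**Theorem 3.** Let $f(x)=Ax$ and $X_0=\{0\}$, let $X_s$ be convex, and let $\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $\lambda\in(0,1)$ exceed the squared spectral radius of $A$, and let $P$ solve
$$P=\lambda^{-1}APA^\top+(1-\lambda)^{-1}\Sigma.$$
Let $s>0$ and $Y\sim\mathcal N(0,P)$, and suppose that
$$\mathbb P\{(1+3s^{-2})Y\notin X_s\}\le\bar\Phi(s).$$
Put $\epsilon=2\bar\Phi(s)/(1-\lambda)$. Then, for every $T$, some $T$-safe set $W$ has $\mathbb P\{\eta\notin W\}\le\epsilon$. In particular, if $\epsilon<1$, then $J_\epsilon\le K\xi$.

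The proof is in Appendix A.2. For a scalar $A\in(0,1)$, the choice $\lambda=A$ gives $P=\Sigma/(1-A)^2$. This is the correct scale, since a constant noise value $w$ drives the state to $w/(1-A)$.

## 7 Examples

In all three examples, $X_0=\{0\}$.

### 7.1 Optimality of the constants

Take $n=T$, $\Sigma=I$, the delay line $f(x)=(x_2,\dots,x_T,0)$, and $X_s=\{x_1\le b\}$. For $k\le T$,
$$x_1(k)=\sum_{j=1}^k(\eta_{k+1-j})_j,$$
which has variance $k$. Hence, as $b\to\infty$,
$$p_T(\kappa)=(1+o(1))\,\bar\Phi\big(b/(\kappa\sqrt T)\big).$$

Let $W$ be a non-empty $T$-safe set and put $h_j=\sup_{w\in W}w_j$. Then $\sum_jh_j\le b$. Log-concavity of $\Phi$ gives $\mu(W)\le\prod_j\Phi(h_j)\le\Phi(b/T)^T$, so
$$\mathbb P\{\eta\notin W\}\ge(1-o(1))\,T\,\bar\Phi(b/T)=(1-o(1))\,T\,p_T(\sqrt T).$$
The factor $T$ in Theorem 2 is therefore optimal. For fixed $\kappa<\sqrt T$, this lower bound equals $p_T(\kappa)^{\kappa^2/T+o(1)}$, which is not $O(p_T(\kappa))$. The answer to Problem 1 for affine Gaussian systems with convex safe sets is thus exactly $\sqrt T$.

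### 7.2 Laplace noise

Take $n=1$, $f(x)=x$, $X_s=(-\infty,b]$ and the noise density $\frac12e^{-|w|}$. Exponential moments give $p_T(\kappa)=e^{-(1+o(1))b/\kappa}$ as $b\to\infty$. Every $T$-safe set lies in $(-\infty,b/T]$, so
$$\mathbb P\{\eta\notin W\}\ge\tfrac12e^{-b/T}=p_T(\kappa)^{\kappa/T+o(1)}.$$
The amplification $T$ in Proposition 3 is therefore optimal, even for log-concave noise.

### 7.3 A non-linear contraction

Let $d\ge16$, write the state as $(y,z,u)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and take
$$f(y,z,u)=\tfrac12(y,\ z,\ |y|-|z|),\qquad X_s=\{u\le\sqrt d/3\},\qquad\eta\sim\mathcal N(0,I).$$
The Lipschitz constant of $f$ is at most $\sqrt3/2$.

Under amplification by $\kappa$, the vectors $y(k)$ and $z(k)$ are independent isotropic Gaussians with the same coordinate variance, which is at most $4\kappa^2/3$. So $u(k)$ is a centred function of a standard Gaussian vector, with squared Lipschitz constant at most $5\kappa^2/3$. Gaussian concentration gives
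$$p_T(\kappa)\le T\exp\big(-d/(30\kappa^2)\big).$$

Now let $E=\{|y|\ge|z|,\ |y|^2\ge d/2,\ u\ge0\}$. Chebyshev's inequality gives $\mu\{|y|^2<d/2\}\le1/2$, so $\mu(E)\ge3/16$. If $\mathbb P\{\eta\notin W\}<3/32$, there is therefore a point $w=(y,z,u)\in E$ such that both $w$ and $w'=(y,-z,u)$ lie in $W$. The noise sequence $w,w',w$ gives
$$u(3)=\tfrac34|y|-\tfrac14|z|+u\ge\sqrt{d/8}>\sqrt d/3.$$
Hence $W$ is not $3$-safe.

By Proposition 2, (CCBP) certifies nothing when $K\ge3$ and $\epsilon<3/32$. Yet $p_T(\kappa)\to0$ as $d\to\infty$, for every fixed $T$ and $\kappa$.

## 8 Conclusion

For affine dynamics and convex safe sets, the chance-constrained approximation costs a worst-case noise amplification of exactly $\sqrt T$ for Gaussian noise, and exactly $T$ over all symmetric noise distributions. For non-linear contractions the cost is unbounded in the dimension.

The upper bounds are existence results for unrestricted barriers. They do not account for the further loss caused by a fixed piece-wise affine partition or by finitely many samples. It remains open whether Theorem 2 extends to controller synthesis, since a non-linear feedback law need not produce a convex set of safe noise sequences.

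## References

[1] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.

[2] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[3] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.

[4] H.-B. Chen, F.-H. Ho and V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

[5] D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. arXiv:1801.04862, 2018.

[6] F. C. Schweppe. *Uncertain Dynamic Systems*. Prentice-Hall, 1973.

[7] R. S. Hamilton. Three-manifolds with positive Ricci curvature. *J. Differential Geom.* 17, 1982.

[8] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[9] H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

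[10] Z. Liu, S. Jafarpour and Y. Chen. Safety verification of stochastic systems: a set-erosion approach. arXiv:2410.02107, 2024.

[11] K. Margellos, P. Goulart and J. Lygeros. On the road between robust optimization and the scenario approach for chance constrained optimization problems. *IEEE Trans. Automat. Control* 59, 2014.

[12] F. B. Mathiesen, L. Romao, S. C. Calvert, A. Abate and L. Laurenti. Inner approximations of stochastic programs for data-driven stochastic barrier function design. arXiv:2304.04505, 2023.

[13] F. B. Mathiesen, L. Romao, S. C. Calvert, L. Laurenti and A. Abate. A data-driven approach for safety quantification of non-linear stochastic systems with unknown additive noise distribution. arXiv:2410.06662, 2024.

[14] A. Nemirovski and A. Shapiro. Scenario approximations of chance constraints. In *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 2006.

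[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[16] H. Raufi. Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem. arXiv preprint, 2013.

[17] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

[18] M. R. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 1953.

[19] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

[20] T. Wu, D. Wagner, C.-H. L. Ong and B. Xue. PAC finite-time safety guarantees for stochastic systems with unknown disturbance distributions. arXiv:2603.01918, 2026.

## A Proofs and auxiliary results

### A.1 Proof of Lemma 1

(i) Call a positive function of $b$ *regular* if its derivatives up to order three are bounded in absolute value by a constant times the function itself. The functions $\sigma(\pm b_j)$ are regular. Products, quotients and Gaussian averages preserve regularity, with constants independent of $\Gamma$. Hence
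$$a_i=\frac{\mathbb E[F(b+X)\,\sigma(-b_i-X_i)]}{\mathbb E\,F(b+X)},\qquad1-a_i=\frac{\mathbb E[F(b+X)\,\sigma(b_i+X_i)]}{\mathbb E\,F(b+X)}$$
are both regular. Every derivative of $a_i=\partial_{b_i}U$ of order one, two or three is therefore bounded by $C\min\{a_i,1-a_i\}\le2Cd_i$.

(ii) Write $X=\Gamma^{1/2}z$. Let $\mathbb E_*$ denote expectation under the density proportional to $F(b+\Gamma^{1/2}z)e^{-|z|^2/2}$. Put $g_i=\sigma(-b_i-X_i)$ and $\Lambda=\operatorname{diag}(g_i(1-g_i))$. Differentiation gives
$$a=\mathbb E_*g,\qquad L=\mathbb E_*\Lambda-\operatorname{Cov}_*(g).$$

The negative log-density has Hessian $I+N^\top N$, where $N=\Lambda^{1/2}\Gamma^{1/2}$. Since $N^\top N\preceq rI$, Proposition 1(c) yields
$$\operatorname{Cov}_*(g)\preceq\mathbb E_*\big[\Lambda^{1/2}N(I+N^\top N)^{-1}N^\top\Lambda^{1/2}\big]\preceq\frac r{1+r}\,\mathbb E_*\Lambda.$$
Thus $L\succeq\mathbb E_*\Lambda/(1+r)$. Also, $d_i=\mathbb E_*\Lambda_{ii}+\operatorname{Var}_*g_i\le2\,\mathbb E_*\Lambda_{ii}$. It follows that $L\succeq D/(2+2r)$, and so
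$$\det(D^{-1}L)\ge(2+2r)^{-m}.$$
The entries of $D^{-1}L$ are bounded by (i). Cramer's rule then bounds its inverse $L^{-1}D$. $\square$

### A.2 Proof of Theorem 3

We first record an estimate for $\psi=-\log\Phi$. Put $\ell=\Phi'/\Phi$. Then $\psi'=-\ell<0$ and $\psi''(t)=\ell(t)(\ell(t)+t)$. The function $\ell$ is convex [18], so $\psi''$ is decreasing. Since $\psi(s)\le\bar\Phi(s)/\Phi(s)\le\ell(s)/s$, we have $\psi''(s)\ge s^2\psi(s)$. Taylor's formula now gives
$$\psi(s-r)\ge\tfrac12s^2r^2\psi(s),\qquad r\ge0. \tag{11}$$

Fix $T$ and put $\kappa=1+3s^{-2}$. Define $\theta_k^2=(1-\lambda)\lambda^k$ for $0\le k<T$, and $\theta_T^2=\lambda^T$. These weights sum to one. Iterating the equation for $P$ gives
$$P=\sum_{k<T}\theta_k^{-2}A^k\Sigma(A^k)^\top+P'\quad\text{with }P'\succeq0.$$
By hypothesis, the closed convex set
$$S=\Big\{(z_0,\dots,z_T):\kappa\Big(\sum_{k<T}\theta_k^{-1}A^k\Sigma^{1/2}z_k+(P')^{1/2}z_T\Big)\in X_s\Big\}$$
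has measure at least $\Phi(s)$. Take $V_0,\dots,V_T$ from Theorem 1 and write $\mu(V_k)=\Phi(s_k)$, allowing $s_k=\infty$. Then $\sum_k\theta_k^2\psi(s_k)\le\psi(s)$.

Put $r_k=(s-s_k)_+$ and $r_k'=(1-\lambda)k/s$. Estimate (11) and the second moment of the geometric distribution give
$$\sum_k\theta_k^2r_k^2\le\frac2{s^2},\qquad\sum_k\theta_k^2(r_k')^2\le\frac{\lambda(1+\lambda)}{s^2}\le\frac2{s^2}.$$
Let $V_k'=V_k+(r_k+r_k')\mathbb B$. By these bounds and (3),
$$\prod_k\theta_kV_k'\subseteq S+(2\sqrt2/s)\,\mathbb B\subseteq\kappa S.$$

Proposition 1(b) gives $\mu(V_k')\ge\Phi(s+r_k')$, so each $V_k'$ contains the origin. Setting the later blocks to zero, we obtain
$$\sum_{k<j}A^k\Sigma^{1/2}v_k\in X_s\qquad\text{for all }j\le T\text{ and }v_k\in V_k'.$$
Hence $W=\Sigma^{1/2}\bigcap_{k<T}V_k'$ is $T$-safe. Finally, by (2),
$$\mathbb P\{\eta\notin W\}\le\bar\Phi(s)\sum_{k\ge0}e^{-(1-\lambda)k}\le\frac{2\bar\Phi(s)}{1-\lambda}.$$
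The barrier from the proof of Proposition 2 gives $J_\epsilon\le K\xi+K/(T+1)$, and we let $T\to\infty$. $\square$
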